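# Collaborative Design over One-Bit Performance Interfaces Needs Near-Exhaustive Search under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exact optimal design in collaborative design networks whose agents each hold a subnet of bounded size. If the agents share design parameters, an earlier algorithm of Xiang, Chen and Havens finds an optimal design in linearly many arithmetic operations. We ask how much of this saving survives when they share performance measures instead. Assuming the Strong Exponential Time Hypothesis (SETH), we show that for every $\varepsilon>0$ there is a constant $w$ such that networks with $n$ binary design parameters and at most $w$ nodes per subnet cannot be solved in time $2^{(1-\varepsilon)n}$ times a polynomial. This holds even if the network is a polytree of binary variables and every interface is a single performance measure. The same conditional bound follows for influence diagrams and marginal MAP of large constant treewidth, and for the largest entry of a tensor of large constant rank.

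## 1. INTRODUCTION

Algorithms for collaborative design gain their efficiency by letting each designer evaluate its own component. Xiang, Chen and Havens [17] showed how to do this in a collaborative design network (CDN) without losing global optimality, provided that agent interfaces consist of design parameters. For interfaces made of performance measures they gave an algorithm as costly as exhaustive search, and concluded that such interfaces bring no saving. That conclusion rests on the analysis of one algorithm.

We consider arbitrary algorithms, in a setting that looks favorable to them. Each agent has a constant number of binary variables and shares just one with each neighbor. We prove that, under SETH, no exact algorithm improves the base 2 of exhaustive search by an amount independent of that constant.

CDNs are closely related to limited memory influence diagrams. Mauá, de Campos and Zaffalon [11] showed that binary polytree diagrams are solvable in polynomial time with one utility node and NP-hard with many. Marginal MAP is NP-hard on polytrees [12], as is finding the largest entry of a low-rank tensor [15]. These results do not determine the base of the exponential. They are compatible, for instance, with a $2^{n/2}$ algorithm for every fixed treewidth or rank.

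Design by two agents can also be viewed as a maximum inner product problem, in which one agent lists distributions over the interface and the other lists utility vectors. Improving on Williams [16] and Chen [2], Saha, Xu and Ye [14] proved that under SETH this problem needs essentially quadratic time in every constructible superconstant dimension. This is the closest earlier result. In design terms, it needs an interface with an unbounded number of states, and agents that apply a complicated encoding to exponentially long lists. Our interfaces have two states, and our agents can encode only by multiplying probabilities, one design parameter at a time.

We borrow several ideas. Packing many coordinates into one number and enumerating the result comes from [16, 2]. The use of split primes, norm-one elements and Fermat's theorem in several characteristics comes from [14], which builds on OpenAI's unit distance construction (see [1]) and on class field towers with prescribed splitting [4]. We also use a batch code [7] made of lines, as in [13]. Encoding sums as products of probabilities is familiar from NP-hardness proofs such as [11]. What we add is an encoding that is real and exactly multiplicative, a proof that it stays sound when its values leave the number field, and a way to verify it through one-bit interfaces with few extra design parameters.

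Section 2 gives background. Section 3 shows what a one-bit interface can carry, and Section 4 illustrates this on a small example. Section 5 presents the reduction as Algorithm 1 and proves the lower bound, Theorem 10. Section 6 concludes.

## 2. BACKGROUND

### 2.1 Collaborative Design Networks

We need only a special case of the CDNs of [17]. A directed acyclic graph has three kinds of nodes. *Design parameters* have no parents. *Performance measures* have conditional probability tables given design parameters and other measures. *Utility nodes* carry functions $U_j$ of performance measures, with values in $[0,1]$, and positive weights $k_j$ summing to 1. A design $\mathbf d$ fixes all design parameters. It is optimal if it maximizes
$$EU(\mathbf d)=\sum_j k_j\,\mathbb E[U_j\mid \mathbf d].$$

Each agent holds a *subnet*, and each node lies in some subnet together with its parents. The agents form a tree, the *hypertree*, in which the agents holding any given node are connected. The nodes shared by adjacent agents form their *interface*. Input tables are rational and written in binary.

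**DEFINITION 1.** *A CDN is* $w$-narrow *if its variables are binary, its graph is a polytree, each subnet has at most $w$ nodes, and each interface is a single performance measure.*

The expected utility of a given design in such a network is computable in polynomial time. Exhaustive search therefore takes $2^n$ times a polynomial.

### 2.2 Satisfiability

SETH [5] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\varepsilon)n})$ algorithm. All algorithms here are deterministic.

The sparsification lemma [6] provides, for each $k$ and $\eta>0$, a constant $c$ with the following property. In time $2^{\eta n}\mathrm{poly}(n)$, a $k$-CNF can be written as a disjunction of at most $2^{\eta n}$ $k$-CNFs on the same variables, in each of which every variable occurs in at most $c$ clauses.

### 2.3 Number Fields

We write $O_E$ for the ring of integers of a number field $E$, $\Delta_E$ for its absolute discriminant, and $\mathrm N$ for the norm. Besides textbook facts, we use the following.

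**(F1)** For a set of $r$ primes congruent to 1 modulo 3, the Galois group of the maximal pro-3 extension of $\mathbb Q$ unramified outside that set has a minimal presentation with $r$ generators and $r$ relations [8, Chapter 11].

**(F2)** A pro-3 group of generator rank $r\ge1$ with at most $r^2/4$ relations is infinite (Golod–Shafarevich; see [8]).

**(F3)** If a rational ellipsoid contains $V$ points of an $N$-dimensional lattice, they can be listed in time $2^{O(N)}(V+1)$ times a polynomial in the input length [3, Proposition 4.1].

**(F4)** Arithmetic with algebraic numbers and ideals, factoring of polynomials over number fields, and decomposition of a fixed rational prime take polynomial time. So does computing $O_E$ from an order whose discriminant is given in factored form [9].

## 3. WHAT A ONE-BIT INTERFACE CAN CARRY

### 3.1 Supply Lines

We first describe a class of objectives that narrow networks can express.

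**PROPOSITION 2.** *Fix $J\ge4$ and partition $n$ binary parameters into $J$ nonempty sets. Let $\ell_i$ be an affine function of the $i$th set, $\ell_0$ an affine function of all parameters, and $\Phi$ a multilinear polynomial. Put*
$$U=\Phi(\exp(-\ell_1),\dots,\exp(-\ell_J))+\ell_0 .$$
*Suppose the coefficients of $\ell_1,\dots,\ell_J$ have magnitude at most $\mathrm{poly}(n)$, and those of $\Phi,\ell_0$ at most $2^{\mathrm{poly}(n)}$. Then a $(J+1)$-narrow CDN with real tables has $EU=1/2+U/Z$, where $0<Z\le2^{\mathrm{poly}(n)}$. Rational tables achieving this within any prescribed error $2^{-\mathrm{poly}(n)}$ are computable in polynomial time from polynomially many digits of the coefficients.*

*Proof:* Write $\ell_i=\min\ell_i+\sum_j f_j(d_j)$ with $f_j\ge0$. Build a chain of agents, called a *supply line*, with one agent for each parameter $d_j$ of the $i$th set. The agent receives a measure $m_{j-1}$ from its predecessor and passes on a measure $m_j$, where
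$$P(m_j=1\mid m_{j-1},d_j)=m_{j-1}\exp(-f_j(d_j)).$$
The first agent uses the constant 1 for $m_{j-1}$. The last measure of the line is its *output* $M_i$, and $\mathbb E[\exp(-\min\ell_i)M_i]=\exp(-\ell_i)$.

One more agent, the *assembler*, holds the $J$ outputs and one utility node. Its function is $\Phi$ evaluated at the values $\exp(-\min\ell_i)M_i$, plus the constant term of $\ell_0$. The outputs are independent given a design, so expectation commutes with $\Phi$. Each supply agent also has a private measure copying $d_j$, and a utility node on that measure giving the $d_j$ term of $\ell_0$. It thus has at most five nodes, and the graph is a polytree.

Let $Z_0\ge1$ be an integer bounding the magnitudes of the $n+1$ utility functions. Replace each such function $f$ by $1/2+f/(2Z_0)$ and use equal weights. Then $Z=2Z_0(n+1)$. Rounding all tables within $\xi$ changes $EU$ by $O(n\xi)$. □

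The assembler sees each output once, so it cannot square a probability. The next proposition removes this restriction with a few extra variables.

**PROPOSITION 3.** *Let $P\ge2b$ be prime. Let $\mathcal L$ consist of the $2bP^2$ lines of $\mathbb F_P^3$ with directions $(1,j,j^2)$, $1\le j\le2b$. Take a variable $z_i$ for each point and $z_L$ for each $L\in\mathcal L$. For every polynomial $\Psi$ of degree at most $b$ in $P^3$ variables there is a multilinear $\widetilde\Psi$, obtained by replacing monomials with monomials, such that*
$$\widetilde\Psi(z)=\Psi\big((1/z_i)_i\big)\quad\text{whenever}\quad z_L\prod_{i\in L}z_i=1\ \text{ for all }L\in\mathcal L .$$

*Proof:* For $L\ni i$, we may replace $1/z_i$ by $z_L\prod_{j\in L\setminus\{i\}}z_j$. Given a monomial with factors indexed by $i_1,i_2,\dots$, possibly repeated, it suffices to choose distinct lines $L_h\ni i_h$ with the sets $L_h\setminus\{i_h\}$ pairwise disjoint.

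Choose them greedily. An earlier line $L'$ excludes at most two directions at the current point $i$. Indeed, if $i\in L'$, it excludes only its own direction. If $i\notin L'$, the lines through $i$ that meet $L'$ are coplanar, while any three of our directions are independent. Since $2(b-1)<2b$, a direction remains. □

### 3.2 Small Algebraic Numbers

We need to list small elements of a number field, and to know that they occur in every residue class. In this subsection $C$ denotes absolute constants.

**PROPOSITION 4.** *Let $E$ have degree $N$, with $O_E$ given, and let $\mathfrak c$ be a fractional ideal. For each embedding $\sigma$ let $B_\sigma>0$ be rational, with equal values at complex conjugate embeddings. Put $V=\max(1,\prod_\sigma B_\sigma/\mathrm N\mathfrak c)$. At most $C^NV$ elements $\alpha\in\mathfrak c$ satisfy $|\sigma\alpha|\le B_\sigma$ for all $\sigma$. They can be listed in time $C^NV$ times a polynomial in the input length.*

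*Proof:* Cut the region, or any translate of it, into at most $C^NV$ cells of diameter less than $B_\sigma V^{-1/N}$ at each $\sigma$. Two elements in one cell differ by an element of $\mathfrak c$ of absolute norm less than $\mathrm N\mathfrak c$, so they coincide.

After scaling each coordinate by $1/B_\sigma$, the region lies in a ball of radius $\sqrt N$. By a volume argument, the doubled ball is covered by $C^N$ translates of the region. Apply (F3) to a rational ellipsoid between the two balls, and discard the points outside the region. □

**PROPOSITION 5.** *Let $F$ be totally real of degree $D$ with $\Delta_F\le\delta^D$, and let $M\ge1$ be an integer. Every class of $O_F/MO_F$ contains an element whose conjugates are nonzero, have any prescribed signs, and have magnitude at most $129\delta M$.*

*Proof:* View $O_F$ as a lattice in $\mathbb R^D$ and put $\rho=64\delta$. We claim that every $x\in\mathbb R^D$ is within $\rho$ of the lattice in the maximum norm.

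Let $f(x)=\prod_i\max(0,1-|x_i|/\rho)$. Its Fourier transform is $\rho^D$ at 0, and is at most $\rho^D\prod_i\min(1,|\rho\xi_i|^{-2})$ in magnitude at $\xi$. The dual lattice is the inverse different, so its nonzero points satisfy $\prod_i|\delta\xi_i|\ge1$. For these points,
$$\prod_i\min(1,|\rho\xi_i|^{-2})\le\prod_i|\rho\xi_i|^{-1/2}\min(1,|\rho\xi_i|^{-3/2})\le8^{-D}\prod_i\min(1,|\delta\xi_i|^{-3/2}).$$
Each half-open unit cube contains at most one point $\delta\xi$. The sum over $\xi\ne0$ is therefore at most $8^{-D}(2+2\zeta(3/2))^D<1$. Poisson summation gives $\sum_{\alpha\in O_F}f(\alpha-x)>0$, which proves the claim.

Consequently each class modulo $M$ has an element within $64\delta M$ of the point $(\pm65\delta M,\dots,\pm65\delta M)$ with the prescribed signs. □

### 3.3 A Multiplicative Encoding

Fix positive integers $k,c$ and an even integer $r\ge16$. Let $\delta$ be the product of the first $r$ primes congruent to 1 modulo 3. For a large prime $P$, put
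$$T=r^2/4-r,\qquad g=P^3,\qquad Y=\lceil\sqrt P\,\rceil .$$
Choose a set $\mathcal Q$ of $T$ primes in $(Y,2Y]$, each congruent to 1 modulo $\delta$ and to 3 modulo 8. They exist for large $P$ by the prime number theorem for progressions. Let $Q$ be their product. We also require $Y>129\delta$ and $P\ge8kY$.

All these quantities are constants, whereas an integer $s$ tends to infinity. From now on, $O(\cdot)$ may depend on $k,c,r$ **but not on $P$**. The notation $\mathrm{poly}(\cdot)$ may depend on all constants.

**PROPOSITION 6.** *For large $s$, one can compute in time $2^{O(s)}\mathrm{poly}(s)$ fields $F\subset K\subset\mathbb R$, with their rings of integers, and prime ideals as follows.*

1. *$F$ is totally real of degree $D\le36s/(T-1)\le s$, with $\Delta_F\le\delta^D$. Every $q\in\mathcal Q$ splits completely in $F$.*
2. *$K/F$ is quadratic, with automorphism $u\mapsto\bar u$, and $\Delta_K\le\delta^{4D}$. The only real embeddings of $K$ are the identity and the bar. At every other embedding the bar acts as complex conjugation.*
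3. *There are $6s$ distinct primes $\mathfrak p_{tj}$ of $F$ ($1\le t\le s$, $1\le j\le6$), each splitting in $K$ as $\mathfrak P_{tj}\bar{\mathfrak P}_{tj}$. For each $t$, they lie above six distinct members of $\mathcal Q$.*

*Proof:* Take the group of (F1) for the primes dividing $\delta$. Its abelian subextensions lie in the $\delta$th cyclotomic field, where each $q\in\mathcal Q$ splits. The Frobenius elements of these primes thus lie in the closed commutator subgroup. Factoring them out leaves $r$ generators and at most $r+T=r^2/4$ relations, so the quotient is infinite by (F2).

This gives Galois fields $\mathbb Q=F_0\subset F_1\subset\cdots$ of degrees $3^j$ in which $\mathcal Q$ splits completely. They are totally real because their degrees are odd. Ramification is tame, so $\Delta_{F_j}\le\delta^{3^j}$. Let $D$ be the least power of 3 with $(T-1)D\ge12s$. The field of degree $D$ satisfies item 1.

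To find such a field, note that by Proposition 5 the field $F_{j+1}$ has an integer $\gamma$ with exactly one positive conjugate and all conjugates bounded by $129\delta$. This element generates $F_{j+1}$ over $\mathbb Q$. The coefficients of its cubic minimal polynomial over $F_j$ have conjugates bounded by $(129\delta)^3$. Proposition 4 lists all $2^{O(3^j)}$ such cubics, so a search through successive choices visits $2^{O(D)}$ towers.

On the branch just described, the discriminant of $\gamma$ is, up to sign, a product of norms $\mathrm N(\gamma-\sigma\gamma)$ of magnitude at most $(258\delta)^D$. Trial division up to this bound factors it, and (F4) gives the ring of integers. Abandon any branch where $\gamma$ does not generate a cubic extension, where this factoring fails, or where total reality, the discriminant bound or the splitting fails. Some branch reaches degree $D$. Take its field as $F$.

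By Propositions 4 and 5, find $\beta\in O_F$ positive at the identity embedding and negative at the others, with conjugates bounded by $129\delta$. Since $Y>129\delta$, at most $D$ of the $TD$ primes above $\mathcal Q$ divide $\beta$. Modulo each remaining prime, 2 is a nonsquare, so exactly one of $\beta,2\beta$ is a square. Hence at least $(T-1)D/2\ge6s$ of them split in one of $F(\sqrt\beta)$ and $F(\sqrt{2\beta})$. Call that field $K$. The order obtained by adjoining the square root to $O_F$ has absolute discriminant at most $\Delta_F^2|\mathrm N(8\beta)|\le\delta^{4D}$, which we factor by trial division. This gives item 2.

Finally, sort $6s$ of the split primes by the rational prime below them, and assign positions $t,t+s,\dots,t+5s$ to $t$. Each rational prime occupies at most $D\le s$ consecutive positions, so item 3 holds. □

For $v\in\mathbb Z^s$ define
$$\mathfrak b^v=\prod_{t,j}(\mathfrak P_{tj}/\bar{\mathfrak P}_{tj})^{v_t},\qquad \Gamma_v=\{u\in K: u>0,\ u\bar u=1,\ (u)=\mathfrak b^v\}.$$
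The real conjugates of $u\in\Gamma_v$ are $u$ and $1/u$. All its other conjugates have modulus 1, which keeps long products small.

**PROPOSITION 7.** *In time $2^{O(s)}\mathrm{poly}(s)$ one can compute a vector $\theta\in[-1,1]^s$ to any prescribed polynomial number of digits, a vector $\lambda\in\mathbb Z^s$ of polynomial length, a positive integer $m\le ks$, and a set $\mathcal A\subseteq\{0,\dots,k\}^s$ with $|\mathcal A|\le9ks\,\delta^{25D}$, such that:*

1. *If $v\in\{-k,\dots,k\}^s$ and $\lambda\cdot v=0$, then $\exp(m\theta\cdot v)\in\Gamma_{mv}$.*
2. *For every $a\in\{0,\dots,k\}^s$ there is an $a^*\in\mathcal A$ such that $v=a-a^*$ satisfies $\lambda\cdot v=0$ and $\exp(\theta\cdot v)\in\Gamma_v$.*

*Proof:* Write $\Delta=\Delta_K$ and $H=3^D\Delta\le\delta^{5D}$. The number of integral ideals of norm at most $\sqrt\Delta$ is at most $\Delta\zeta_K(2)\le\Delta\zeta(2)^{2D}\le H$. By Minkowski's bound, the class number is also at most $H$.

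Let $\Lambda$ be the group of those $v$ with $\Gamma_v\ne\emptyset$. If $\prod\mathfrak P_{tj}^{v_t}=(\alpha)$, then $|\alpha/\bar\alpha|\in\Gamma_v$. Hence $\Lambda$ has index at most $H$ in $\mathbb Z^s$.

First, we find a unit in $\Gamma_0$ of bounded size. For $j=0,\dots,H$, put $B_\sigma=\Delta^{1/(4D)}$ at the nonreal embeddings and $B_\sigma=\Delta^{1/(4D)\pm j}$ at the two real ones. The product of these bounds is $\sqrt\Delta$, so Minkowski's theorem gives a nonzero $\alpha_j\in O_K$ within them. Since $|\mathrm N\alpha_j|\ge1$, also $|\sigma\alpha_j|\ge B_\sigma/\sqrt\Delta$. Thus $\log|\alpha_j/\bar\alpha_j|$ is within $\frac12\log\Delta$ of $2j\log\Delta$. Two of the $\alpha_j$ generate the same ideal. If $\alpha$ is their quotient, with the larger index in the numerator, then $|\alpha/\bar\alpha|=\exp(R)\in\Gamma_0$ with
$$1\le R\le(2H+1)\log\Delta\le3H^2 .$$

Second, we define $\theta$. Choose an element of $\Gamma_v$ for each $v$ in a basis of $\Lambda$. Solving linear equations gives $\theta'\in\mathbb R^s$ with
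$$\exp(\theta'\cdot v)\in\Gamma_v\quad\text{for all }v\in\Lambda.\tag{1}$$
Adding multiples of $R$ to coordinates of $\theta'$ preserves (1). We may therefore assume $\theta'=\lambda_0+\theta$, where $\theta\in[-1,1]^s$ and $\lambda_0$ is integral with entries of magnitude at most $R+1$.

Third, we define $m$ and $\lambda$. Write $\mathbb Z^s/\Lambda\cong\bigoplus_j\mathbb Z/h_j$ with $h_1\mid h_2\mid\cdots$. Let $m$ be the largest $h_j\le ks$, or 1 if there is none. For each $h_j>ks$, let $\lambda_j\in\{0,\dots,h_j-1\}^s$ induce the projection onto $\mathbb Z/h_j$. Combine these vectors and $\lambda_0$, using powers of a large base, into a vector $\lambda$ with the following property: on $\{-k,\dots,k\}^s$, the form $\lambda\cdot v$ vanishes exactly when all the constituent forms do. If they vanish, then $mv\in\Lambda$ and $\theta\cdot v=\theta'\cdot v$. Now (1) gives item 1.

Let the *signature* of $a$ consist of its class modulo $\Lambda$ and the integer values of the constituent forms. A form with $h_j>ks$ takes at most $ksh_j\le h_j^2$ values. The number of signatures is thus at most
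$$H\cdot H^2\cdot(2ks(R+1)+1)\le9ksH^5 .$$
Let $\mathcal A$ contain one vector of each signature that occurs. Then (1) gives item 2.

It remains to compute these data. Suppose the entries of $v$ are at most $H$ in magnitude, so that $\mathfrak b^v$ has length $2^{O(s)}\mathrm{poly}(s)$. Elements of $\Gamma_v$ in $[2^j,2^{j+1}]$ are found by Proposition 4 with $\mathfrak c=\mathfrak b^v$, real bounds $2^{j+1}$ and $2^{-j}$, and all other bounds 1. Here $V=2$. Trying all $0\le j\le6H^2$ finds a suitable $R$ when $v=0$. For any such $v$ it finds an element of $\Gamma_v$ if one exists, since we may divide by powers of $\exp(R)$.

We can therefore compute the Hermite basis of $\Lambda$ row by row. There are at most $H$ candidates per row, because the product of the diagonal entries is at most $H$. Linear algebra gives $\theta$, Smith normal form gives the $h_j$ and $\lambda_j$, and a pass through $\{0,\dots,k\}^s$ gives $\mathcal A$. □

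In summary, once $a^*$ is guessed, a supply line can encode $s$ small integers in one real algebraic number with bounded denominator and only two conjugates off the unit circle. The guess costs few bits per integer, because $T$ grows faster than $\log\delta$.

## 4. EXAMPLE: CHECKING CLAUSES WITH PRODUCTS

We illustrate the reduction over $\mathbb Q$ with the formula $(x_1\vee x_2)\wedge\neg x_3$. Give each variable a supply line, and let each true literal contribute a factor 5:
$$y_1=5^{x_1},\qquad y_2=5^{x_2},\qquad y_3=5^{1-x_3}.$$
Modulo 5, the value $G=y_1y_2+y_3$ counts the falsified clauses.

| $x_1+x_2$ | $x_3$ | $G$ | $G \bmod 5$ |
|---|---|---|---|
| 0 | 0 | 6 | 1 |
| 0 | 1 | 2 | 2 |
| 1 | 0 | 10 | 0 |
| 1 | 1 | 6 | 1 |
| 2 | 0 | 30 | 0 |
| 2 | 1 | 26 | 1 |

The formula is satisfiable exactly when $-(G-\tau)^2$ reaches 0 for some *target* $\tau$ divisible by 5.

Let the supply lines deliver probabilities $z_i=1/y_i$. Add an auditing line that chooses $o\in\{0,1,2,3\}$ and delivers a probability proportional to $z_L=5^o$. Put $S=(x_1+x_2+1-x_3-o)\log5$. The penalty
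$$z_Lz_1z_2z_3-1+S=\exp(-S)-1+S$$
has the form allowed by Proposition 2. It is 0 when $S=0$ and exceeds 0.8 otherwise. When it is 0, the assembler can read $y_1$ as $z_Lz_2z_3$. With more auditing lines, Proposition 3 lets it read powers as well.

Further groups of clauses need further primes. Nonzero residues modulo a prime $q$ are then no longer all 1, so we raise them to the power $q-1$. Over $\mathbb Q$, using $s$ primes makes targets of order $s\log s$ bits long, which is too long to enumerate. In $K$, a fixed set of rational primes supplies all the prime ideals we need.

## 5. THE LOWER BOUND FOR NARROW NETWORKS

Let $\varphi$ be a $k$-CNF on $n$ variables, with $n$ large, no empty clause, and each variable in at most $c$ clauses. Split the variables evenly into $g$ blocks and put
$$s=kc\lceil n/g\rceil\le2kcn/g .$$
A clause shares a block with fewer than $s$ other clauses. We can thus color the clauses greedily with $s$ colors so that clauses of one color meet disjoint sets of blocks. Each color has at most $g$ clauses.

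For an assignment $x$, let $a_{it}(x)$ be the number of true literals from block $i$ in clauses of color $t$. The vector $a_i(x)\in\{0,\dots,k\}^s$ is an affine function of block $i$.

Put $A=129\delta Q^{k+1}$ and $\mathcal E=\{1\}\cup\{q-1:q\in\mathcal Q\}$. For $e\in\mathcal E$, an *$e$-target* is an element $\tau\in Q^{-k^2e}O_K$ such that:

- its nonreal conjugates have modulus at most $g^kA^{ke+1}$;
- its real conjugates have magnitude at most $g^kA^{ke+1}3^{k^2es}$;
- if $e=q-1$, it has positive valuation at every $\mathfrak P_{tj}$ above $q$.

Here "real" and "nonreal" refer to the embeddings of $K$.

**ALGORITHM 1 (BUILDNETWORKS).**

1. Compute the data of Propositions 6 and 7.
2. For each nonempty set $I$ of at most $k$ blocks, find $\gamma_I\in O_F$ with all conjugates in $(0,A]$ and the following residues. Modulo each $\mathfrak p_{tj}$, it is 1 if some clause of color $t$ meets exactly the blocks in $I$, and 0 otherwise. Define
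$$G_e(y)=\sum_I\gamma_I\prod_{i\in I}y_i^e .$$
3. For each $a\in\mathcal A$, find $\kappa_a\in O_F$ with all conjugates in $(0,A]$ and valuation exactly $a_t$ at every $\mathfrak p_{tj}$.
4. A *guess* consists of $a_1^*,\dots,a_g^*\in\mathcal A$ and an $e$-target $\tau_e$ for each $e\in\mathcal E$. For every guess, form
$$\Psi(X)=\sum_{e\in\mathcal E}\big(G_e(\kappa_{a_1^*}X_1,\dots,\kappa_{a_g^*}X_g)-\tau_e\big)^2$$
and output the network of Proposition 9 below.

The elements in steps 2 and 3 exist by the Chinese remainder theorem and Proposition 5 with $M=Q^{k+1}$. They are found by Proposition 4.

Given a guess and an assignment $x$, write
$$v_i=a_i(x)-a_i^*,\qquad u_i=\exp(\theta\cdot v_i),\qquad y_i=\kappa_{a_i^*}u_i .$$
Call $x$ *aligned* if $\lambda\cdot v_i=0$ for every $i$.

**PROPOSITION 8.** *If $x$ satisfies $\varphi$, then for some guess $x$ is aligned and $\Psi(u)=0$. There is an explicit $\mu$ with $2^{-\mathrm{poly}(n)}\le\mu\le1$ such that, for every guess, each aligned $x$ that falsifies $\varphi$ has $\Psi(u)\ge\mu$.*

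*Proof:* Suppose for the moment that each $u_i$ lies in $K$ and generates $\mathfrak b^{v_i}$. Then $y_i$ has valuation $a_{it}(x)$ at $\mathfrak P_{tj}$. If this prime lies above $q$, its residue field is $\mathbb F_q$. Hence $y_i^{q-1}$ has residue 1 when $a_{it}(x)=0$, and residue 0 otherwise. Writing $f_t$ for the number of falsified clauses of color $t$, we get
$$G_{q-1}(y)\equiv f_t\pmod{\mathfrak P_{tj}}.\tag{2}$$

Let $x$ satisfy $\varphi$, and choose each $a_i^*$ by item 2 of Proposition 7. Then $u_i\in\Gamma_{v_i}\subset Q^{-k}O_K$ and $|\log u_i|\le ks$. Together with (2), this shows that $G_e(y)$ is an $e$-target. Taking $\tau_e=G_e(y)$ proves the first claim.

Next, let $x$ be aligned with $\Psi(u)=0$. We show that $x$ satisfies $\varphi$. Item 1 of Proposition 7 gives $y_i^m\in K$. An embedding of $K(y_1,\dots,y_g)$ into $\mathbb C$ that fixes $K$ therefore multiplies each term of $G_1(y)$ by a root of unity. These terms are positive reals, and their sum $\tau_1\in K$ is fixed. Comparing real parts shows that every term is fixed. This includes the terms $\gamma_{\{i\}}y_i$, so all $y_i$ and $u_i$ lie in $K$.

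Since $(u_i)^m=\mathfrak b^{mv_i}$, we have $(u_i)=\mathfrak b^{v_i}$, and (2) applies. By the definition of targets, $f_t$ is divisible by six distinct primes larger than $Y$. As $0\le f_t\le g\le Y^6$, every $f_t$ is 0.

Finally, let $x$ be aligned and falsify $\varphi$. By the preceding argument, $\omega=Q^{k^2e}(G_e(y)-\tau_e)$ is nonzero for some $e$. Each $Q^ku_i$ is an algebraic integer, because its $m$th power is. Thus $\omega$ is an algebraic integer, of degree at most $2Dm^g$. Every conjugate of $u_i$ has modulus 1, $u_i$ or $1/u_i$. All conjugates of $\omega$ are therefore bounded by
$$\Omega=\max_{e\in\mathcal E}\,2Q^{k^2e}g^kA^{ke+1}3^{k^2es}.$$
The norm of $\omega$ has magnitude at least 1, so $|G_e(y)-\tau_e|\ge\Omega^{-2Dm^g}$. Take $\mu=\Omega^{-4Dm^g}$. This has polynomial length because $m\le ks$ and $g$ is constant. □

The network must now evaluate $\Psi$ and enforce alignment through the same one-bit interfaces.

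**PROPOSITION 9.** *Let $w=g+8kYP^2+1$. For each guess, one can build in polynomial time a threshold and a $w$-narrow CDN with*
$$n+8kYP^2s\lceil\log_2(kP+1)\rceil$$
*design parameters. Its optimum exceeds the threshold if some aligned $x$ has $\Psi(u)=0$. It is below the threshold if every aligned $x$ has $\Psi(u)\ge\mu$.*

*Proof:* The polynomial $\Psi$ has degree at most $b=4kY$ and coefficients of magnitude at most $2^{\mathrm{poly}(n)}$. Identify the blocks $1,\dots,g$ with the points of $\mathbb F_P^3$, and take $\mathcal L$ and $\widetilde\Psi$ from Proposition 3.

Round $\theta$ to $\tilde\theta\in2^{-N}\mathbb Z^s$. For a suitable $N=\mathrm{poly}(n)$, this changes $\Psi(u)$ by at most $\mu/4$ for every $x$. Choose an integer $B\ge4$ of polynomial length with $|\lambda\cdot v|\le B/4$ on $\{-k,\dots,k\}^s$.

The design parameters are $x$ and, for each $L\in\mathcal L$, the bits of a vector $o_L$ of $s$ nonnegative integers with $\lceil\log_2(kP+1)\rceil$ bits each. Define
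$$\ell_i=\tilde\theta\cdot v_i+2^{-N}B^{-i}\,\lambda\cdot v_i,\qquad 
\ell_L=-\tilde\theta\cdot\Big(o_L-\sum_{i\in L}a_i^*\Big),\qquad 
S_L=\ell_L+\sum_{i\in L}\ell_i .$$
The functions $\ell_i$ and $\ell_L$ are affine in disjoint sets of parameters and have polynomially bounded coefficients. With $z_i=\exp(-\ell_i)$ and $z_L=\exp(-\ell_L)$, put
$$U=-\widetilde\Psi(z)-M\sum_{L\in\mathcal L}\Big(z_L\prod_{i\in L}z_i-1+S_L\Big).$$
Here $M=3(2^NB^g)^2(M_0+1)$, where $M_0=2^{\mathrm{poly}(n)}$ bounds $|\widetilde\Psi(z)|$ over all designs.

The summand for $L$ equals $\exp(-S_L)-1+S_L$. This is at least $\frac13\min(1,S_L^2)$. A nonzero $S_L$ has magnitude at least $2^{-N}B^{-g}$. Hence $U\le-1$ unless every $S_L$ is 0.

Suppose every $S_L$ is 0. Then $\sum_{i\in L}B^{-i}\lambda\cdot v_i$ is an integer of magnitude at most $1/3$, so it is 0. If $i$ were the first index in $L$ with $\lambda\cdot v_i\ne0$, its term would have magnitude at least $B^{-i}$, while the later terms total at most $B^{-i}/3$. This is impossible. Every point lies on a line of $\mathcal L$, so $x$ is aligned. Moreover, Proposition 3 gives $U=-\Psi\big((\exp(\tilde\theta\cdot v_i))_i\big)$, which is within $\mu/4$ of $-\Psi(u)$.

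Conversely, if $x$ is aligned, then $o_L=\sum_{i\in L}a_i(x)$ makes every $S_L$ zero.

Thus $\max U\ge-\mu/4$ in the first case of the statement, and $\max U\le-3\mu/4$ in the second. Apply Proposition 2 with error at most $\mu/(8Z)$, and use the threshold $1/2-\mu/(2Z)$. □

**THEOREM 10.** *Assume SETH. For every $\varepsilon>0$ there is a $w$ such that no algorithm finds an optimal design in every $w$-narrow CDN with $n$ design parameters in time $2^{(1-\varepsilon)n}$ times a polynomial in the input length.*

*Proof:* We may assume $\varepsilon\le1/2$. Put $\eta=\varepsilon/8$. By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon/4)n})$ algorithm. Let $c$ be the sparsification constant for $k$ and $\eta$.

We first choose $r$. Since $Dg\le72kcn/(T-1)$,
$$|\mathcal A|^g\le(9ks)^g\,\delta^{1800kcn/(T-1)} .$$
As $r$ grows, $\log\delta$ has order $r\log r$ while $T$ has order $r^2$. Fix $r$ so that the last factor is at most $2^{\eta n}$. This choice does not depend on $P$.

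We next choose $P$. We have $e\le2Y$ and $D\le s$, and each of $\log Q$, $\log A$, $\log g$ is $O(\log Y)$. By Proposition 4, there are $2^{O(sY\log Y)}$ tuples of targets. Listing them, and running steps 1–3 of Algorithm 1, takes time $2^{O(sY\log Y)}\mathrm{poly}(n)$. Now
$$sY\log Y=O(nP^{-5/2}\log P),\qquad 8kYP^2s\lceil\log_2(kP+1)\rceil=O(nP^{-1/2}\log P),$$
with constants independent of $P$. Fix $P$ so large that the number of target tuples and this time are at most $2^{\eta n}\mathrm{poly}(n)$, and that the networks have at most $(1+\eta)n$ design parameters. This fixes $w$.

Suppose an algorithm as in the statement exists for this $w$. Given a $k$-CNF, sparsify it and run Algorithm 1 on each resulting formula that has no empty clause. This produces at most $2^{3\eta n}\mathrm{poly}(n)$ networks of polynomial length, within the same time bound. By Propositions 8 and 9, the input is satisfiable exactly when some network has an optimum above its threshold. Finding and evaluating all the optimal designs takes time
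$$2^{3\eta n+(1-\varepsilon)(1+\eta)n}\mathrm{poly}(n)\le2^{(1-\varepsilon/2)n}\mathrm{poly}(n).$$
This contradicts the choice of $k$. □

The same networks give lower bounds for neighboring problems.

**COROLLARY 11.** *Assume SETH. For every $\varepsilon>0$ there is a $w$ such that none of the following can be solved exactly in time $2^{(1-\varepsilon)n}$ times a polynomial in the input length:*

1. *optimal design with $n$ binary parameters, at most $w$ agents on a star, and one binary performance measure per interface;*
2. *optimal design with $n$ binary parameters, a chain of subnets with at most $w$ binary nodes each, and interfaces made of performance measures;*
3. *strategy selection in binary polytree limited memory influence diagrams with $n$ parentless decisions and in-degree at most $w$;*
4. *marginal MAP with $n$ MAP variables in binary Bayesian networks of treewidth at most $w$;*
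5. *finding the largest entry of a $2\times\cdots\times2$ tensor of order $n$, given as a sum of at most $w$ rational rank-one tensors.*

*Proof:* We transform the instances above without adding design parameters, enlarging the constant $w$ as needed.

For item 1, merge each supply line into one agent. For item 2, order the agents line after line with the assembler last, and let each agent also hold the outputs of all earlier lines. For item 3, read design parameters as decisions.

For item 4, give the design parameters uniform priors. Treat the $j$th utility node along the chain of item 2 as a binary variable that equals 1 with probability $U_j$. Add a variable $W_j$ that copies this node with probability $1/j$ and copies $W_{j-1}$ otherwise. The utility weights are equal, so the last such variable $W$ satisfies $P(\mathbf d,W=1)=2^{-n}EU(\mathbf d)$. The subnets of the chain, each enlarged by $W_{j-1}$ and $W_j$, form a path decomposition of the moral graph of bounded width.

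For item 5, each of the constantly many monomials of $\Phi$ in Proposition 2 contributes a rank-one tensor. Replace $\ell_0$ by $(\exp(\xi\ell_0)-1)/\xi$, which has rank at most two, and round all factors to rationals. With $\xi=2^{-\mathrm{poly}(n)}$ and polynomially many digits, $U$ changes by at most $\mu/8$. □

## 6. CONCLUSION

Earlier work [17] showed that interfaces made of design parameters confine the cost of optimal design to the individual agents. With subnets of bounded size, linearly many arithmetic operations then suffice. We have shown that under SETH, once the size bound is a sufficiently large constant, interfaces of a single binary performance measure rule out time $2^{(1-\varepsilon)n}$. In this worst-case sense, the advice in [17] to share design parameters holds for every exact algorithm, centralized or distributed.

The result has two limits. The hard networks separate designs by exponentially small differences in utility, which is to be expected, since influence diagrams of bounded treewidth and cardinality admit a fully polynomial approximation scheme [10]. Also, $w$ grows as $\varepsilon$ shrinks, and the proof makes it very large. The best exponent for a given small $w$ remains to be determined.
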